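# A Multi-Stage Voting Algorithm for Classification under Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for non-parametric regression and density estimation are known when the sample is spread over machines that may each transmit a limited number of bits. The corresponding rate for classification under the Tsybakov margin condition has been missing. We determine it up to logarithmic factors, for Hölder smoothness at most one and for every number of machines, samples per machine, bits and rounds of interaction. The algorithm adapts two-stage active learning for nearest neighbors: machines report local votes only from an outer estimate of the region where classification is hard. With large local samples, a single round improves polynomially on the guarantee obtained from optimal distributed regression. Interaction helps further. With one sample and one bit per machine, every additional round strictly improves the minimax exponent.

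## 1 Introduction

In distributed learning, a sample of size $n=Nm$ is held by $N$ machines, with $m$ points on each. A server must build a predictor from at most $b$ bits per machine. The basic question is how the best achievable error depends on $N$, $m$, $b$ and the number $R$ of rounds of communication. For the estimation of a smooth function, the optimal rates have been found in a series of papers (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Barnes et al., 2020; Acharya et al., 2021; Cai and Wei, 2022).

Much less is known about classification. With all data in one place, the minimax excess risk on $[0,1]^d$ under $\alpha$-Hölder smoothness, margin exponent $\beta$ and a regular marginal is $n^{-\alpha(1+\beta)/(2\alpha+d)}$. It is attained by thresholding an optimal regression estimate (Audibert and Tsybakov, 2007). The same recipe can be used under a bit budget, but to our knowledge neither a matching lower bound nor a better method was known. We show that its guarantee can be improved by polynomial factors, and we find the optimal rate.

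Our starting point is the active learning algorithm of Rittler and Chaudhuri (2023). It uses a first sample to find the region where the $k$-nearest neighbor ($k$-NN) vote is nearly tied. It then enlarges that region and accepts fresh samples only from it. In our problem labels are free, but the idea still applies. Short messages force reports about different parts of space to share symbols, so every report from an easy part is noise for a hard part. Rejecting easy samples removes this noise.

The enlargement takes on a new role here. Two machines will not estimate the same hard region, but both of their outer estimates contain the true one, and a suitable code needs no more agreement than that. Each machine can therefore run the first stage on its own data, without communicating.

The resulting rate is easiest to state for one sample per machine. With $\gamma=\alpha\beta/(2\alpha+2d)$, the minimax excess risk is

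$$\tilde\Theta\Big((n2^b)^{-\frac{\alpha(1+\beta)(1-\gamma^R)}{2\alpha+2d-\alpha\beta}}+n^{-\frac{\alpha(1+\beta)}{2\alpha+d}}\Big).$$

Theorems 1 and 2 give the rate for all $N,m,b,R$. The lower bound allows machines to speak repeatedly and to use their own data to decide what is worth reporting.

## 2 Related Work

The closest results concern function estimation. Besides the papers above, Zaman and Szabó (2022) and Yuan et al. (2025) treat binary regression, with a loss on the regression function rather than the excess risk. Predd et al. (2006) study consistency of distributed voting with and without abstention, and Qiao et al. (2019) give rates for distributed $k$-NN. In both, the machines are consulted again for every test point. Balcan et al. (2012) use active learning to save communication for VC classes. Berrett and Butucea (2019) obtain the classification rate under local privacy, whose exponent equals ours for $m=b=R=1$.

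For density estimation with one sample per machine, interaction does not improve the exponent (Acharya et al., 2021). It is known to help for sparse means (Acharya et al., 2022), for large-margin halfspaces (Dagan and Feldman, 2020), and when the coordinates of each observation are split between two parties (Liu, 2023). Chen et al. (2021) use a localize-and-refine protocol for discrete distributions.

Several of our tools come from elsewhere. Refinement near a boundary appears in Castro et al. (2005), Minsker (2012) and Locatelli et al. (2017). Exponents converging geometrically in the number of rounds are familiar from batched bandits (Perchet et al., 2016; Jiang and Ma, 2024). Our messages are a quantized form of the sketch of Charikar et al. (2002). The lower bound uses the perforated marginal of Audibert and Tsybakov (2007), information bounds in the style of Braverman et al. (2016) and Han et al. (2018), and the perturbation principle of Holley and Stroock (1987). Its new step is Lemma 7, which shows that a machine cannot concentrate its message on a region it is unable to locate.

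## 3 Preliminaries

### 3.1 Setting

Instances lie in $[0,1]^d$ with the sup norm, and labels lie in $\{-1,1\}$. We write $\mu$ for the marginal of $X$ and $f(x)=\mathbb E[Y\mid X=x]$. The machines hold independent i.i.d. samples of size $m$. Throughout, $n=Nm$ and $\ell=\log n$.

In each round of an *$R$-round protocol*, the machines simultaneously write bit strings on a public board. The length of each string, possibly zero, is determined by the earlier board and by public randomness. Its content may also depend on the machine's sample. No machine writes more than $b\ge1$ bits in total. The server computes a classifier $\hat g$ from the board and the public randomness. We write $R=\infty$ when the number of rounds is unrestricted.

### 3.2 Distributions and the Bayes Optimal Classifier

Fix $\alpha\in(0,1]$, put $D=d/\alpha$, and fix $0\le\beta<D$ and $L\ge1$.

**Definition 1.** The class $\mathcal P$ consists of the distributions satisfying the following.

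1. *Smoothness:* $|f(x)-f(x')|\le L\|x-x'\|^\alpha$ on $[0,1]^d$.
2. *Margin:* $\mu(|f|\le s)\le Ls^\beta$ for all $s>0$.
3. *Regularity:* $s^d/L\le\mu(B(x,s))\le Ls^d$ for all $x\in\operatorname{supp}\mu$ and $s\in(0,1]$.

The third condition follows from the usual strong density assumption. The margin condition is the form used by Rittler and Chaudhuri, which counts the set $\{f=0\}$. Kpotufe et al. (2022) explain why this choice matters for localization.

With $g^*=\operatorname{sign}f$, the excess risk and the disagreement with the Bayes classifier are

$$\mathrm{Exc}(g)=\int_{\{g\ne g^*\}}|f|\,d\mu,\qquad \mathrm{Dis}(g)=\mu(g\ne g^*).$$

### 3.3 Guarantees Obtained from Regression

A classifier that is correct wherever $|f|>\epsilon$ has $\mathrm{Exc}\le L\epsilon^{1+\beta}$ and $\mathrm{Dis}\le L\epsilon^\beta$. We therefore describe rates by their *resolution* $\epsilon$. The centralized resolution is

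$$\epsilon_c=n^{-1/(2+D)}.$$

Under a bit budget, with $d=1$ and Gaussian white noise, the optimal regression error is of order $(Nb)^{-1/D}+(nb)^{-1/(2+2D)}+\epsilon_c$ (Zhu and Lafferty, 2018). This is the resolution one can hope to guarantee by first estimating $f$ everywhere from large local samples. It does not depend on $\beta$.

## 4 Distributed Algorithm

The algorithm proceeds in stages, each using its own group of $N'=\lfloor N/(2\ell)\rfloor$ machines. A stage works with dyadic cubes of side $h$, and has resolution $\delta=h^\alpha$. The values for the preceding stage are $h_-$ and $\delta_-$.

The server enters a stage with a collection $\mathcal H_-$ of hard cubes of side $h_-$. It labels some of their subcubes and keeps the others. Initially $h_-=1$ and the whole space is hard. For a cube $Q$, let $c_Q$ be its center and $Q^+$ the closed concentric cube with three times its side.

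### 4.1 Local Votes

Put $\lambda=m\delta^D$ and $a=\min(1,\lambda)$. Up to constants, $\lambda$ is the number of points a machine holds near a cube. Let $k$ be the largest odd integer not exceeding

$$\max\big\{1,\ \min\{\lambda/(4L),\ (13L\delta)^{-2}\}\big\}.$$

**Definition 2.** A machine's *vote* on $Q$ is the majority label of the first $k$ points that fall in $Q^+$ among its last $\lceil m/2\rceil$ points. It abstains if there are fewer than $k$. We write $\theta_{Q,y}$ for the probability that the vote is $y$.

### 4.2 Which Cubes Remain Hard?

The server will receive estimates $\hat\theta_{Q,y}$ for the subcubes $Q$ of $\mathcal H_-$. It computes

$$\hat\theta_Q=\hat\theta_{Q,1}+\hat\theta_{Q,-1},\qquad \hat v_Q=(\hat\theta_{Q,1}-\hat\theta_{Q,-1})/\hat\theta_Q .$$

**Definition 3.** If $\hat\theta_Q<a/(8L)$, the cube $Q$ is labeled arbitrarily. Otherwise, if $|\hat v_Q|>3L\sqrt k\,\delta$, it is labeled $\operatorname{sign}\hat v_Q$. The remaining cubes form the new *hard region* $\mathcal H$. We call $\mathcal H$ *tight* if each of its cubes has $\mu(Q^+)>0$ and $|f(c_Q)|\le14L\delta$.

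The initial hard region is tight.

### 4.3 Augmenting the Hard Region without Communication

A machine reports votes only on subcubes of its *mask*, a collection of cubes of side $h_-$. Different machines may use different masks.

**Definition 4.** A mask is *valid* if it contains $\mathcal H_-$, and each of its cubes $A$ with $\mu(A^+)>0$ has $|f(c_A)|\le22L\delta_-$.

A tight $\mathcal H_-$ is itself valid, but reading it from the board costs a round. A machine with enough data can avoid this cost. Let $\hat f(x)$ be the average label of the $k_0=\lceil\ell^2\delta_-^{-2}\rceil$ nearest neighbors of $x$ among its first $\lfloor m/2\rfloor$ points, with ties broken by index. Its *local mask* is

$$\{A:\ |\hat f(c_A)|\le18L\delta_-\}.$$

This is the estimated hard region of Rittler and Chaudhuri with an enlarged threshold.

Call a quantity *negligible* if it is $O(n^{-p})$ for every fixed $p$, uniformly in the other parameters.

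**Lemma 1.** If $\mathcal H_-$ is tight and $m\delta_-^{2+D}\ge\ell^3$, the local mask is valid except with negligible probability.

**Lemma 2.** A valid mask has at most $K=6^dL^2(25L\delta_-)^\beta\delta^{-D}$ subcubes $Q$ of side $h$ with $\mu(Q^+)>0$.

### 4.4 Specification of the Messages

An *item* is a pair $e=(Q,y)$. A machine's *tokens* are the items for which $Q$ lies in its mask and its vote on $Q$ is $y$. Set

$$q=\min\{2^b-1,\lfloor1/a\rfloor\},\quad w=\Big\lfloor\frac{b}{\lceil\log_2(q+1)\rceil}\Big\rfloor,\quad \pi=\min\Big\{1,\frac{wq}{K}\Big\},\quad \Lambda=\lceil\ell^3\rceil .$$

A message consists of $w$ words in $\{0,\dots,q\}$, so it fits in $b$ bits. Each word has $q$ numbered buckets.

Independently for each machine and item, the public randomness chooses a uniform sign $s_e$. With probability $\pi$, it also places the item in a uniformly chosen one of the $wq$ buckets.

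For each word, the machine lists its tokens of sign $+1$ in that word's buckets. If there are at most $\Lambda$, it selects at most one, each with probability $1/\Lambda$, and writes the number of its bucket. In all other cases it writes $0$.

Let $Z_{i,e}$ be the sign of $e$ for machine $i$ if that machine announces the bucket containing $e$, and $0$ otherwise. The server sets

$$\hat\theta_e=\frac{2\Lambda}{\pi N'}\sum_i Z_{i,e}.$$

This requires no knowledge of the masks.

### 4.5 Algorithm

**Algorithm 1: Multi-Stage Distributed Voting**

*Input:* a decreasing list of resolutions, each assigned to a round.

For each stage:

1. Each machine of the stage's group chooses a mask. It uses the whole space in the first stage, its local mask in the other stages of round 1, and $\mathcal H_-$ in later rounds.
2. It computes its tokens and writes the message of Section 4.4.
3. The server updates the labels and the hard region by Definition 3.

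*Output:* the assigned labels, with the final hard region labeled arbitrarily.

All messages of round 1 are written simultaneously. The server decodes them afterwards, from coarse to fine.

## 5 Guarantees

### 5.1 The Resolution Reached in $R$ Rounds

**Definition 5.** For $\epsilon\in(0,1]$ and $\lambda=m\epsilon^D$, let

$$J(\epsilon)=\min\{2^b\lambda,\ b\max(1,\lambda),\ b\epsilon^{-2}\},\qquad \Phi(\epsilon)=NJ(\epsilon)\,\epsilon^{2+D}.$$

Let $\epsilon_\infty$ solve $\Phi(\epsilon)=\epsilon^\beta$, and define

$$\epsilon_0=\max\{\epsilon_\infty,\ m^{-1/(2+D)}\},\qquad \Phi(\epsilon_r)=\epsilon_{r-1}^{\beta},\qquad \epsilon_R^*=\max\{\epsilon_R,\epsilon_c\}.$$

One can read $J(\epsilon)$ as the number of labels a message is worth. Resolving a region of mass $\epsilon_{r-1}^\beta$ to accuracy $\epsilon_r$ takes $\epsilon_{r-1}^\beta\epsilon_r^{-2-D}$ labels, which gives the recursion. The starting value reflects what a machine can learn alone.

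Since $J(\epsilon)\epsilon^2$ is nondecreasing,

$$\Phi(t\epsilon)\ge t^D\Phi(\epsilon)\qquad(1\le t\le1/\epsilon).\tag{1}$$

Also $\Phi(\epsilon)\le Nb\epsilon^D$, with equality for $\epsilon\ge m^{-1/(2+D)}$. Thus $\Phi(\epsilon)/\epsilon^\beta$ increases continuously from $0$ to $Nb\geq 1$. It follows that all the quantities exist and that $\epsilon_\infty\le\epsilon_r\le\epsilon_{r-1}$.

If $\epsilon_r>\epsilon^*_\infty$, then (1) gives $\epsilon_r/\epsilon^*_\infty\le(\epsilon_{r-1}/\epsilon^*_\infty)^{\beta/D}$. As $\epsilon_0/\epsilon_\infty^*\le n$, there is $R_0=O(\log\log n)$ such that

$$\epsilon_R^*\le2\epsilon_\infty^*\qquad(R\ge R_0).\tag{2}$$

### 5.2 Finite Sample Guarantee

In both theorems, $C$ and $n_0$ depend only on $\alpha,\beta,d,L$.

**Theorem 1.** For all $N,m,b$ with $n\ge n_0$ and all $R\in\{1,2,\dots,\infty\}$, there is an $R$-round protocol such that, for every distribution in $\mathcal P$,

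$$\mathbb E\,\mathrm{Exc}(\hat g)\le\ell^C(\epsilon_R^*)^{1+\beta},\qquad \mathbb E\,\mathrm{Dis}(\hat g)\le\ell^C(\epsilon_R^*)^{\beta}.$$

### 5.3 Optimality of the Scheme

**Theorem 2.** Suppose $L$ exceeds a constant depending on $\alpha,\beta,d$. For all $N,m,b$ with $n\ge n_0$, all $R\in\{1,2,\dots,\infty\}$, and every $R$-round protocol,

$$\sup_{\mathcal P}\mathbb E\,\mathrm{Exc}(\hat g)\ge\ell^{-C}(\epsilon_R^*)^{1+\beta},\qquad \sup_{\mathcal P}\mathbb E\,\mathrm{Dis}(\hat g)\ge\ell^{-C}(\epsilon_R^*)^{\beta}.$$

This holds even when $\mu$ is known.

The proof places the hard region around a random Cantor set of dimension $d-\alpha\beta$. After $r$ rounds, the board says almost nothing about this set at resolutions well below $\epsilon_r$. The next round must therefore spread its bits over a region of mass about $\epsilon_r^\beta$.

### 5.4 Speedup under Margin

Put $\gamma=\beta/(2+2D)$ and $\kappa_R=(1-\gamma^R)/(2+2D-\beta)$.

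**Corollary 1.** If $m=1$, then $\epsilon_R^*=\max\{(n2^b)^{-\kappa_R},\epsilon_c\}$.

For $b=1$ and $\beta>0$, every additional round strictly improves the exponent. Take $d=2$ and $\alpha=\beta=1$. Up to logarithms, the minimax excess risk is $n^{-1/3}$ with one round, $n^{-7/18}$ with two, and $n^{-2/5}$ with unrestricted interaction. The centralized rate is $n^{-1/2}$.

**Corollary 2.** If $m\ge n^{D/(2+D)}$ and $Nb\ge m^{(D-\beta)/(2+D)}$, then

$$\epsilon_R^*=\max\big\{(nb)^{-\kappa_R}\,m^{-\gamma^R/(2+D)},\ \epsilon_c\big\}.$$

For $R=1$, the factor $m^{-\gamma/(2+D)}$ is the gain over regression, and it comes from the local masks. In this regime, the number of bits per machine needed for the centralized rate is, up to logarithms,

$$n^{\frac{d}{2\alpha+d}}\,m^{-\frac{\alpha\beta}{2\alpha+d}}\quad\text{for }R=1,\qquad n^{\frac{d-\alpha\beta}{2\alpha+d}}\quad\text{for }R=\infty .$$

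When $\beta=0$, both equal the budget $n^{d/(2\alpha+d)}$ familiar from regression.

## 6 Conclusion

Outer estimates of the hard region lead to the minimax rate for distributed classification, for every bit budget and number of rounds. Our bounds match only up to logarithmic factors, and the algorithm uses the parameters of the class. Sharp logarithmic factors, adaptation, and smoothness above one remain open.

## A Additional Notation for Proofs

The constants $c,C>0$ depend only on $\alpha,\beta,d,L$ and may change between occurrences. We assume that $n$ is sufficiently large, and write $\mathrm{negl}$ for a negligible quantity. All grids have at most $n$ cubes, so union bounds over cubes, machines and stages preserve negligibility.

We use $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is jointly convex, subadditive over products, at most $2$, and at most the $\chi^2$-divergence. It also satisfies $\mathrm{TV}\le H$.

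## B Theorem Proofs

### B.1 Validity and Size of the Masks

**Proof of Lemma 1.** Suppose $\mu(A^+)>0$. Then $B(c_A,2.5h_-)$ contains a ball of radius $h_-$ around a support point, so it has mass at least $\delta_-^D/L$. The expected number of the first $\lfloor m/2\rfloor$ points in it is at least $\ell^3\delta_-^{-2}/(3L)\ge2k_0$. By the Chernoff bound, it contains the $k_0$ nearest neighbors of $c_A$ except with negligible probability.

Given the instances, the labels of these neighbors are independent, with means within $3L\delta_-$ of $f(c_A)$. Hoeffding's inequality gives

$$|\hat f(c_A)-f(c_A)|\le4L\delta_-$$

for all such $A$, except with negligible probability. Tightness then puts every cube of $\mathcal H_-$ in the mask. Every cube in the mask with $\mu(A^+)>0$ has $|f(c_A)|\le22L\delta_-$. ∎

**Proof of Lemma 2.** Let $Q\subset A$, with $A$ in the mask and $\mu(Q^+)>0$. Then $\mu(A^+)>0$. The ball $B(c_Q,2.5h)$ has mass at least $h^d/L$ and lies in $B(c_A,2.5h_-)$, where $|f|\le25L\delta_-$. A point belongs to at most $6^d$ of these balls. The margin condition gives the bound. ∎

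### B.2 Analysis of One Stage

Call a stage *affordable* if

$$N\ge\ell^8,\qquad n\delta^{2+D}\ge\ell^8,\qquad \Phi(\delta)\ge\ell^8\delta_-^\beta .$$

In this subsection we condition on $\mathcal H_-$ and on the masks. They are independent of the points used for voting and of the stage's public randomness. Put $\Delta=\sqrt k\,\delta\le1$ and $\zeta=a\Delta/(100L)$.

**Lemma 3.** In an affordable stage with valid masks, except with negligible probability, $|\hat\theta_{Q,y}-\theta_{Q,y}|\le\zeta$ for every subcube $Q$ of $\mathcal H_-$ and both $y$.

*Proof.* Let $\mathcal T$ be the token set of one machine. Regularity gives $\mu(Q^+)\le L(3h)^d$ for every cube. Hence $\theta_e\le Ca$, and $\mathbb E|\mathcal T|\le CaK$ by Lemma 2.

We first show that the lists rarely exceed length $\Lambda$. If $\lambda\ge1$, then $|\mathcal T|\le K=aK$. If $\lambda<1$, each token requires a sample point in its $Q^+$, and each point serves at most $4^d$ cubes. The number of points in the union of the relevant sets $Q^+$ is binomial with mean at most $CaK$. In both cases $|\mathcal T|\le C(aK+\ell^2)$ except with negligible probability.

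An item goes to a given word with probability $\pi/w\le\min\{1,1/(aK)\}$. Given such a $\mathcal T$, each list length is therefore binomial with mean at most $C\ell^2$. It exceeds $\Lambda$ with negligible probability.

Now fix $e=(Q,y)$ with $Q$ inside $\mathcal H_-$. Every mask contains $Q$, so $\Pr(e\in\mathcal T)=\theta_e$. Let $n_e\le n$ count the tokens of sign $+1$ in the bucket of $e$, with $n_e=0$ if $e$ has no bucket. Unless the list is too long, that bucket is announced with probability $n_e/\Lambda$. The contribution of the other tokens to $n_e$ is independent of $s_e$, so

$$\mathbb E[s_en_e]=\frac{\pi\theta_e}{2},\qquad \mathbb En_e\le\pi\Big(\theta_e+\frac{\mathbb E|\mathcal T|}{K}\Big)\le C\pi a.$$

Thus $\mathbb EZ_{i,e}=\pi\theta_e/(2\Lambda)+\mathrm{negl}$ and $\mathbb EZ_{i,e}^2\le C\pi a/\Lambda$. Since $1/\pi$ and $1/\zeta$ are polynomially bounded in $n$, the bias of $\hat\theta_e$ is at most $\zeta/2$. The $Z_{i,e}$ are independent over $i$ and bounded by $1$. Bernstein's inequality gives

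$$\Pr(|\hat\theta_e-\theta_e|>\zeta)\le2\exp(-cN'\pi a\Delta^2/\Lambda).$$

It remains to bound the exponent. The definitions give

$$k\ge c\min\{\max(1,\lambda),\delta^{-2}\},\qquad wqa\ge c\,\ell^{-1}\min\{2^ba,b\}.$$

For the second inequality, either $q=2^b-1$, or else $qa\ge1/2$ and $w\ge b/(4\ell)$ because $q\le n$. Consequently $ak\ge c\min(\lambda,\delta^{-2})$ and $wqak\ge cJ(\delta)/\ell$. Therefore

$$N'\pi a\Delta^2\ge c\,\ell^{-2}\min\big\{N,\ n\delta^{2+D},\ \Phi(\delta)\delta_-^{-\beta}\big\}\ge\ell^5,$$

and the failure probability is negligible. ∎

**Lemma 4.** On the event of Lemma 3, the new hard region is tight, and every label assigned in the stage agrees with $g^*$ on $\operatorname{supp}\mu$.

*Proof.* Let $\mathrm{Maj}_k(s)$ be the expected majority of $k$ independent signs of mean $s$. It is odd, and its derivative is

$$k\binom{k-1}{(k-1)/2}2^{1-k}(1-s^2)^{(k-1)/2}.$$

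The derivative at $0$ lies between $\sqrt{k/2}$ and $\sqrt k$. The last factor is at least $e^{-1/2}$ for $|s|\le k^{-1/2}$. Hence

$$\tfrac13\min(1,\sqrt k|s|)\le|\mathrm{Maj}_k(s)|\le\sqrt k|s|.\tag{3}$$

Let $\theta_Q=\theta_{Q,1}+\theta_{Q,-1}$. If $Q$ meets the support, the number of voting points in $Q^+$ has mean at least $\lambda/(2L)$. For $k=1$ this gives $\theta_Q\ge1-e^{-\lambda/(2L)}\ge a/(4L)$. For $k\ge3$ the mean is at least $2k$, and Chebyshev's inequality gives $\theta_Q\ge1/3$. So no cube meeting the support is labeled arbitrarily.

Consider any cube with $\hat\theta_Q\ge a/(8L)$. Then $\theta_Q>0$, so $\mu(Q^+)>0$. If $\bar f$ is the $\mu$-average of $f$ on $Q^+$, then $\theta_{Q,1}-\theta_{Q,-1}=\theta_Q\mathrm{Maj}_k(\bar f)$. It follows that

$$|\hat v_Q-\mathrm{Maj}_k(\bar f)|\le2\zeta/\hat\theta_Q\le\Delta .$$

Smoothness gives $|f-\bar f|\le2L\delta$ on $Q$.

If $|\hat v_Q|>3L\Delta$, then $\bar f$ has the sign of $\hat v_Q$, and $|\bar f|>2L\delta$ by (3). The label is then correct throughout $Q$.

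Otherwise $|\mathrm{Maj}_k(\bar f)|\le4L\Delta$. This implies $|\bar f|\le12L\delta$, directly if $k=1$, and by (3) and $\Delta\le1/(13L)$ if $k\ge3$. Hence $|f(c_Q)|\le14L\delta$. ∎

### B.3 Proof of Theorem 1

By (2) we may assume that $R$ is finite. Suppose first that $N\ge\ell^8$. We have

$$\Phi(\epsilon_r^*)\ge(\epsilon_{r-1}^*)^\beta.$$

This follows from monotonicity if $\epsilon_{r-1}\ge\epsilon_c$. Otherwise both resolutions equal $\epsilon_c\ge\epsilon_\infty$.

Choose $t$ with $t^{\min(2,D-\beta)}=\ell^9$. Let $\delta_r$ be the smallest number of the form $2^{-j\alpha}$, $j\ge0$, that is at least $\min(1,t\epsilon_r^*)$. Use stages at all resolutions $2^{-\alpha},2^{-2\alpha},\dots$ down to $\delta_0$, followed by $\delta_1,\dots,\delta_R$. Omit repetitions and the value $1$.

The stages through $\delta_1$ belong to round 1, and the stage at $\delta_r$ belongs to round $r$. Every stage has $\delta\ge t\epsilon_c$. So $n\delta^{2+D}\ge\ell^9$, and there are at most $2\ell$ stages.

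A stage with $\delta\ge\delta_0$ has $\delta\ge t\epsilon_\infty$ and $\delta_-\le2\delta$. The stage at $\delta_r$, $r\ge1$, has $\delta\ge t\epsilon_r^*$ and $\delta_-\le2t\epsilon_{r-1}^*$. In both cases (1) gives

$$\Phi(\delta)\ge2^{-\beta}t^{D-\beta}\delta_-^\beta,$$

so every stage is affordable. Whenever a local mask is used, $\delta_-\ge t\epsilon_0$, so Lemma 1 applies.

Apply Lemmas 1, 3 and 4 inductively. Except with negligible probability, $\hat g$ errs on the support only inside a tight hard region of resolution $\delta_R$. There $|f|\le15L\delta_R\le30Lt\epsilon_R^*$. The margin condition gives both bounds.

Now suppose $N<\ell^8$, and put $\epsilon'=\max\{b^{-1/(D-\beta)},m^{-1/(2+D)}\}$. Since $\epsilon_\infty\ge(Nb)^{-1/(D-\beta)}$, we have $\epsilon'\le\ell^C\epsilon_R^*$. Let $N_1=\lceil\ell^8\rceil$. If $\min(b,m)<N_1$, then $\epsilon_R^*\ge\ell^{-C}$ and the claim is trivial.

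Otherwise one machine imitates $N_1$ machines, each with $m_1=\lfloor m/N_1\rfloor$ points and $b_1=\lfloor b/N_1\rfloor$ bits. By the equality case noted after (1), the value of $\epsilon_0$ for this system is at most

$$\max\{b_1^{-1/(D-\beta)},m_1^{-1/(2+D)}\}\le\ell^C\epsilon'.$$

Its total sample size lies in $[n/(2\ell^8),n]$, so the first case applies to it with one round. ∎

### B.4 A Family of Hard Distributions

Let $M=\lceil\ell\rceil$, and set

$$h_j=M^{-j},\qquad e_j=h_j^\alpha,\qquad \tau_j=e_j/M .$$

We build a tree of grid cubes, where level $j$ has side $h_j$. The root is $[0,h_{j_\circ}]^d$, with $j_\circ=\lceil2\beta/(d-\alpha\beta)\rceil$. The children of a cube are the $\nu=(M-2)^d$ subcubes of the next level that do not touch its boundary.

The leaves are at a level $j^*>j_\circ$, chosen later, with $h_{j^*}^d\ge1/n$. Thus $j^*\le\ell/\log M$ and $(1-2/M)^{dj^*}\ge1/2$.

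A *configuration* $\omega$ is a set of *active* cubes that contains the root and is closed under taking parents, together with a sign for each active leaf. For $A$ at level $j$, put $\varphi_A(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus A)/h_{j+1}\}$. Define

$$f_\omega=\tau_{j_\circ}+\tfrac14\operatorname{dist}(\cdot,\text{root})^\alpha-\sum_{j<j^*}(\tau_j-\tau_{j+1})\sum_{\substack{A\text{ active}\\ \text{at level }j}}\varphi_A-2\tau_{j^*}\sum_{Q\text{ negative leaf}}\varphi_Q .$$

Note that $|f_\omega|\le1/2$. Let $\mu$ be uniform on the union of the cores of all grid cubes of side $h_{j^*}$ in $[0,1]^d$. Here the core is the concentric cube of half the side. Every level-$j$ cube has mass $h_j^d$.

The prior generates $\omega$ from the root downwards.

- At a *branching* level, all children of active cubes are active.
- At a *hiding* level, each active cube independently activates one uniformly chosen child.
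- Leaf signs are independent and uniform.

The number $n_j$ of active cubes at level $j$ is deterministic. We declare level $j$ branching if $\nu n_jh_{j+1}^d\le\tau_{j+2}^\beta$, and hiding otherwise. Put $V_j=n_jh_j^d$.

**Lemma 5.** We have $\ell^{-C}e_j^\beta\le V_j\le\tau_{j+1}^\beta$. For $L$ sufficiently large, every configuration generated by the prior gives a distribution in $\mathcal P$.

*Proof.* The upper bound holds at the root by the choice of $j_\circ$. Branching preserves it by definition, and hiding preserves it because $d>\alpha\beta$.

For the lower bound, $V_{j_\circ}=M^{-dj_\circ}$, and $V_j>\tau_{j+1}^\beta/\nu$ immediately after a hiding level. A run of branching levels reduces $V_j$ by a factor of at most $2$.

*Regularity.* The measure $\mu$ is a product of periodic one-dimensional measures. Each gives mass between $s/2$ and $4s$ to an interval of radius $s\le1$ around a support point. So $L\ge4^d$ suffices.

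*Smoothness.* Let $s=\|x-x'\|$. The functions $\varphi_A$ vary on shells with disjoint interiors. The terms with $h_j\ge s$ therefore sum to a function with Lipschitz constant at most $\max_j2\tau_j/h_{j+1}\le2s^{\alpha-1}$. The remaining terms sum to a function with oscillation at most $2s^\alpha$. Including the distance term, the Hölder constant is at most $5$.

*Margin.* On the support, $|f_\omega|\ge\tau_{j^*}$. If $\tau_{j+1}\le s<\tau_j$ with $j_\circ\le j<j^*$, then $\{|f_\omega|\le s\}$ lies in the active level-$j$ cubes, which have mass $V_j\le s^\beta$. If $\tau_{j_\circ}\le s\le1$, the set lies within distance $(4s)^{1/\alpha}$ of the root. Its mass is at most $4^d(V_{j_\circ}+(4s)^D)\le4^d(1+4^D)s^\beta$. ∎

### B.5 What One Message Can Reveal

From now on, give each machine a Poisson number of points with mean $m\ell^2$. It can run the original protocol on its first $m$ points, padding if necessary. This changes the risk by a negligible amount.

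Let $P_\omega$ be the law of one machine's sample $\mathcal S$, and let $\mathcal S_A$ be the part of $\mathcal S$ in $A$. Parts in disjoint cubes are independent. The order of the points can be encoded by independent uniform marks, which preserves this property.

Two configurations *agree off $A$* if they differ only at $A$ and its descendants. Put

$$\lambda_j=me_j^D,\qquad \sigma_j^2=e_j^2\max(1,\lambda_j).$$

Call level $j$ *invisible* if $\sigma_j\le\ell^{-3}$. This holds if $e_j\le\ell^{-3}m^{-1/(2+D)}$, and it passes to all deeper levels.

**Lemma 6.** Suppose $\omega,\omega'$ agree off a level-$j$ cube $A$. Then $W=dP_{\omega'}/dP_\omega$ depends only on $\mathcal S_A$, and $\mathbb E_\omega W^2\le\exp(16\lambda_je_j^2)$. If $j$ is invisible, then $\mathbb E_\omega W^p\le C$ for $1\le|p|\le1/\sigma_j$, and under either law

$$\Pr(|\log W|>\ell^2\sigma_j)\le\vartheta:=Ce^{-\ell^2}.$$

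*Proof.* We have $W=\prod_{(x,y)\in\mathcal S}(1+\xi(x,y))$, where $\xi=y(f_{\omega'}-f_\omega)/(1+yf_\omega)$. The function $\xi$ vanishes off $A$, has mean zero, and satisfies $|\xi|\le4\tau_j$. The exponential formula for Poisson processes gives

$$\log\mathbb E_\omega W^p=m\ell^2\,\mathbb E\big[(1+\xi)^p-1-p\xi\big].$$

For $p=2$ this is at most $16\lambda_je_j^2$. For $1\le|p|\le1/\sigma_j$ we have $|p\xi|\le4/M$, and Taylor's theorem bounds it by $Cp^2\lambda_je_j^2\le C$. Markov's inequality with $p=\pm1/\sigma_j$ gives the tail bound. Exchanging $\omega$ and $\omega'$ gives it under the other law. ∎

To *redraw inside* an active cube means to generate its strict descendants and their leaf signs afresh. For a leaf it means to redraw the sign. Given $\omega$ and levels $j\le j'$, consider the following experiment.

1. Choose a uniform active level-$j$ cube $A$. Redraw inside $A$ to obtain $u$.
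2. Choose a uniform level-$j'$ cube $Q\subseteq A$ that is active in $u$. Redraw $u$ inside $Q$ to obtain $v$.

**Lemma 7.** Let $j$ be invisible and $b\le n$. Fix $\omega$ in the support of the prior, and fix a function $Z$ of one machine's sample that takes at most $2^b$ values. Let $Z_u,Z_v$ be its laws under $P_u,P_v$. In the experiment above,

$$N\,\mathbb E\,H^2(Z_u,Z_v)\le\ell^C\,\Phi(e_{j'})\,e_j^{-\beta}+\mathrm{negl}.$$

*Proof.* For a configuration $\psi$ and a cube $A$, define

$$\iota_1(\psi,A)=I_\psi(\mathcal S_A;Z),\qquad \iota_2(\psi,A)=\sum_z\frac{\operatorname{Var}_\psi\big(P_\psi(Z=z\mid\mathcal S_A)\big)}{P_\omega(Z=z)+\sqrt\vartheta},$$

where $I$ is mutual information. We use $\iota_2$ only when $2^b\lambda_{j'}<b\max(1,\lambda_{j'})$. In that case $\lambda_{j'}<1$ and $2^b<b/\lambda_{j'}\le n^2$.

*Splitting.* For both functionals, the sum over the children of $A$ is at most the value at $A$. For $\iota_1$ this is superadditivity of information over independent variables. For $\iota_2$ it is Bessel's inequality, because centered functions of independent variables are orthogonal. For the same reasons, the sum of $\iota(\omega,A)$ over disjoint cubes is at most $B$, where $B=b$ for $\iota_1$ and $B=2^b$ for $\iota_2$.

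*Stability.* If $\psi,\psi'$ agree off a cube $A$ at an invisible level, then

$$\iota(\psi',A)\le e^{1/\ell}\,\iota(\psi,A)+\mathrm{negl}.\tag{4}$$

To see this, note that the conditional law of $Z$ given $\mathcal S_A$ is the same under both configurations. Let $G$ be the event that $dP_{\psi'}/dP_\psi\le e^{1/\ell}$. By Lemma 6, $P_{\psi'}(G^c)\le\vartheta$.

For $\iota_1$, condition on the indicator of $G$. Its entropy is negligible, and $G^c$ contributes at most $\vartheta b$. Mutual information is the minimum, over reference laws, of the mean divergence of the conditional law from the reference. So $G$ contributes at most

$$\mathbb E_{\psi'}\big[\mathbb 1_G\,\mathrm{KL}\big(P(Z\in\cdot\mid\mathcal S_A)\,\|\,Z_\psi\big)\big]\le e^{1/\ell}\iota_1(\psi,A).$$

For $\iota_2$, every $[0,1]$-valued function $g$ of $\mathcal S_A$ satisfies

$$\operatorname{Var}_{\psi'}g\le\mathbb E_{\psi'}(g-\mathbb E_\psi g)^2\le e^{1/\ell}\operatorname{Var}_\psi g+\vartheta .$$

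The total additive error is at most $2^b\sqrt\vartheta$. This proves (4).

*Descent.* Let $A=A_j\supset\dots\supset A_{j'}=Q$ be the path to $Q$, and put $F_s=\mathbb E\,\iota(u,A_s)$. Stability and splitting give $F_j\le e^{1/\ell}B/n_j+\mathrm{negl}$.

If level $s$ is branching, then $A_{s+1}$ is a uniform child of $A_s$ given $(u,A_s)$. Hence $F_{s+1}\le F_s/\nu$.

If level $s$ is hiding, let $u'$ be $u$ with the strict descendants of $A_s$ deactivated. The active child of $A_s$ was chosen afresh in step 1, so $A_{s+1}$ is a uniform child given $(u',A_s)$.The configurations $u$ and $u'$ agree off $A_{s+1}$, and hence also off $A_s$. Applying stability, splitting, and stability again gives, up to negligible terms,

$$F_{s+1}\le e^{1/\ell}\,\mathbb E\,\iota(u',A_{s+1})\le\frac{e^{1/\ell}}{\nu}\,\mathbb E\,\iota(u',A_s)\le\frac{e^{2/\ell}}{\nu}F_s .$$

There are at most $\ell$ levels, and $n_j\nu^{j'-j}\ge V_j/(2h_{j'}^d)$. Lemma 5 now gives

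$$\mathbb E\,\iota(u,Q)\le\ell^CB\,e_{j'}^D\,e_j^{-\beta}+\mathrm{negl}.\tag{5}$$

*Conversion to Hellinger distance.* Put $g=dP_v/dP_u-1$, a function of $\mathcal S_Q$. Then $H^2(Z_u,Z_v)\le\operatorname{Var}_u\mathbb E_u[g\mid Z]$.

Let $\tilde g=g\,\mathbb 1\{|g|\le2\ell^2\sigma_{j'}\}$. By Lemma 6 and Cauchy–Schwarz, $\mathbb E_u(g-\tilde g)^2$ is negligible. Pinsker's inequality gives $\operatorname{Var}_u\mathbb E_u[\tilde g\mid Z]\le2\|\tilde g\|_\infty^2\,\iota_1(u,Q)$. Thus

$$H^2(Z_u,Z_v)\le C\ell^4e_{j'}^2\max(1,\lambda_{j'})\,\iota_1(u,Q)+\mathrm{negl}.\tag{6}$$

For $\iota_2$, write $p_0,p,p'$ for the probabilities of a value $z$ under $\omega,u,v$. By Cauchy–Schwarz and Lemma 6,

$$(p-p')^2\le C\lambda_{j'}e_{j'}^2\operatorname{Var}_u\big(P_u(Z=z\mid\mathcal S_Q)\big).$$

If $p_0\ge\sqrt\vartheta$, Lemma 6 gives $p\ge e^{-1/\ell}(p_0-\vartheta)\ge(p_0+\sqrt\vartheta)/8$, and we use $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$. If $p_0<\sqrt\vartheta$, we use

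$$(\sqrt p-\sqrt{p'})^2\le|p-p'|\le\frac{(p-p')^2}{p_0+\sqrt\vartheta}+\sqrt\vartheta .$$

Summing over $z$ yields

$$H^2(Z_u,Z_v)\le C\lambda_{j'}e_{j'}^2\,\iota_2(u,Q)+\mathrm{negl}.\tag{7}$$

At an invisible level, $J(e_{j'})=\min\{2^b\lambda_{j'},b\max(1,\lambda_{j'})\}$. Combining (5) with (6) or (7) finishes the proof. ∎

### B.6 From Messages to Rounds

Since we bound the risk averaged over the prior, we may fix the public randomness. Let $\Pi_r$ be the board after round $r$. Each event $\{\Pi_r=\pi\}$ is a product of events for the individual machines. Consequently, their samples are independent given $\Pi_r$.

Fix $\omega$. For another configuration $\psi$, write

$$\rho^\psi_{i,r}=\mathbb E_\omega\Big[\frac{dP_\psi}{dP_\omega}(\mathcal S_i)\ \Big|\ \Pi_r\Big],$$

where $\mathcal S_i$ is the sample of machine $i$. This is the likelihood ratio of $\Pi_r$ when machine $i$ alone is switched to $\psi$. When all machines are switched, the likelihood ratio is $\prod_i\rho^\psi_{i,r}$.

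Fix the samples of all machines other than $i$. The board is then determined by the bits of machine $i$, so it takes at most $2^b$ values. Convexity and Lemma 7 therefore give, in the experiment of that lemma,

$$\sum_i\mathbb E\Big(\sqrt{\rho^u_{i,r}}-\sqrt{\rho^v_{i,r}}\Big)^2\le\ell^C\Phi(e_{j'})e_j^{-\beta}+\mathrm{negl}.\tag{8}$$

Here the board is generated under $\omega$, independently of the redrawing.

If $\psi$ agrees with $\omega$ off a cube at an invisible level, then Jensen's inequality and Lemma 6 give $\mathbb E(\rho^\psi_{i,r})^{-\ell^3}\le C$. Hence

$$\mathbb E\big[(\rho^\psi_{i,r})^{-1}\,\mathbb 1\{\rho^\psi_{i,r}<1/2\}\big]=\mathrm{negl}.\tag{9}$$

Now let $j_0\le\dots\le j_R$ be invisible levels. Draw a configuration from the prior, and obtain a second one by redrawing inside a uniform active level-$j_r$ cube. Let $T_r$ be the expected total variation distance between the two laws of $\Pi_r$. The board is initially empty, so $T_0=0$.

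**Lemma 8.** If $b\le n$, then

$$T_r\le2T_{r-1}+\ell^C\big(\Phi(e_{j_r})\,e_{j_{r-1}}^{-\beta}\big)^{1/2}+\mathrm{negl}.$$

*Proof.* Draw $\omega$ from the prior and run the experiment with $j=j_{r-1}$ and $j'=j_r$. The pair $(u,v)$ has the law defining $T_r$. Each of the pairs $(\omega,u)$ and $(\omega,v)$ has the law defining $T_{r-1}$.

Under both $u$ and $v$, replace the law of $\Pi_{r-1}$ by its law under $\omega$, keeping the conditional law of round $r$ unchanged. The two replacements cost $2T_{r-1}$ in expected total variation.

Given $\Pi_{r-1}$, the messages of round $r$ are independent. The expected distance that remains is therefore at most $(\sum_i\mathbb EH_i^2)^{1/2}$. Here $H_i$ is the Hellinger distance between the two conditional laws of machine $i$'s message.

Relative to the conditional law under $\omega$, these laws have densities $\rho^u_{i,r}/\rho^u_{i,r-1}$ and $\rho^v_{i,r}/\rho^v_{i,r-1}$. In any normed space,

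$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.$$

Apply this to $x=\sqrt{\rho^u_{i,r}}$ and $y=\sqrt{\rho^v_{i,r}}$ in the conditional $L^2$ space, where $\|x\|^2=\rho^u_{i,r-1}$ and $\|y\|^2=\rho^v_{i,r-1}$. We obtain

$$H_i^2\le8\,\mathbb E_\omega\Big[\Big(\sqrt{\rho^u_{i,r}}-\sqrt{\rho^v_{i,r}}\Big)^2\ \Big|\ \Pi_{r-1}\Big]+2\cdot\mathbb 1\{\rho^u_{i,r-1}<1/2\}.$$

Equations (8) and (9) finish the proof. ∎

### B.7 Proof of Theorem 2

By (2), it suffices to treat $R\le R_0$ and $R=\infty$. Let $t=\ell^{C_1}$, with $C_1$ a sufficiently large constant. The constants in Lemmas 5–8 do not depend on $C_1$.

Let $j^*$ be the first level with $e_{j^*}\le\epsilon_R^*/t$. Then $e_{j^*}\ge\epsilon_R^*/(tM)$. The requirements $j^*>j_\circ$ and $h_{j^*}^d\ge1/n$ hold for large $C_1$ and $n$.

On the core of an active leaf, $f_\omega$ equals $\tau_{j^*}$ times the leaf's sign. Use the majority value of $\hat g$ on the core as a guess of that sign. A wrong guess contributes at least $h_{j^*}^d/2$ to the disagreement.

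We show that the guess at a uniform active leaf is wrong with probability at least $1/4$. This gives

$$\mathbb E\,\mathrm{Dis}(\hat g)\ge V_{j^*}/8,\qquad \mathbb E\,\mathrm{Exc}(\hat g)\ge\tau_{j^*}V_{j^*}/8,$$

and Lemma 5 then proves the theorem.

Let $T$ be the expected total variation distance between the laws of the final board before and after flipping the sign of that leaf. The error probability is at least $(1-T)/2$, so $T\le1/2$ is sufficient.

**Case 1: $\epsilon_R\le\epsilon_c$.** By Lemma 6, the $\chi^2$-divergence between the two laws of the entire data is at most $\exp(16ne_{j^*}^{2+D})-1\le\exp(16t^{-2})-1$. Hence $T\le1/2$.

This case includes $b\ge n$. Indeed, then $J(\epsilon_c)\ge\min(2^b/n,b)\ge n$, so $\Phi(\epsilon_c)\ge1$ and $\epsilon_1\le\epsilon_c$. In the remaining cases we may assume $\epsilon_R^*=\epsilon_R$ and $b<n$.

**Case 2: $\epsilon_\infty\ge m^{-1/(2+D)}$.** Here $\epsilon_R=\epsilon_\infty$ and $Nb=\epsilon_\infty^{\beta-D}$. By Lemma 5,

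$$n_{j^*}\ge\ell^{-C}t^{D-\beta}Nb\ge100Nb .$$

Given the active cubes, the leaf signs are independent, and the board has entropy at most $Nb$. Its mutual information with a sign is thus at most $1/100$ on average. Fano's inequality and concavity of the binary entropy give an average error probability of at least $1/4$.

In the last two cases, $\epsilon_\infty<\epsilon_0=m^{-1/(2+D)}$.

**Case 3: $R\le R_0$.** Let $j_r$ be the first level with $e_{j_r}\le\epsilon_r/t$. These levels exceed $j_\circ$ and are invisible, and $j_R=j^*$. By (1),

$$\Phi(e_{j_r})\le t^{-D}\epsilon_{r-1}^\beta\le M^\beta t^{\beta-D}e_{j_{r-1}}^\beta .$$

Since $2^R\le\ell^C$, Lemma 8 gives $T_R\le\ell^Ct^{-(D-\beta)/2}+\mathrm{negl}\le1/4$. Redrawing a leaf flips its sign with probability $1/2$, so $T=2T_R\le1/2$.

**Case 4: $R=\infty$.** Let $\omega'$ be $\omega$ with the chosen sign flipped, and let $\rho_i$ be the ratio $\rho_{i,r}^{\omega'}$ for the final board. Apply (8) with $j=j'=j^*$. With probability $1/2$, the two redrawn configurations are $\omega$ and $\omega'$ in some order. Using (1) and $e_{j^*}\le\epsilon_\infty/t$, we get

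$$\sum_i\mathbb E(1-\sqrt{\rho_i})^2\le\ell^Ct^{\beta-D}+\mathrm{negl}.$$

For every $\rho>0$,

$$-\log\rho\le2(1-\sqrt\rho)+2(1-\sqrt\rho)^2+\rho^{-1}\mathbb 1\{\rho<1/2\}.$$

Since $\mathbb E\rho_i=1$, we also have $2\,\mathbb E(1-\sqrt{\rho_i})=\mathbb E(1-\sqrt{\rho_i})^2$. By (9), the expected Kullback–Leibler divergence between the two laws of the board is

$$\sum_i\mathbb E[-\log\rho_i]\le3\ell^Ct^{\beta-D}+\mathrm{negl}.$$

Pinsker's inequality gives $T\le1/2$. ∎

### B.8 Proofs of the Corollaries

If $m=1$, then $\epsilon_0=1$ and

$$\Phi(\epsilon)=\min\{n2^b\epsilon^{2+2D},\ nb\epsilon^{2+D}\}.$$

The second term exceeds $1$ for $\epsilon>\epsilon_c$, so it does not affect the recursion there.

Under the assumptions of Corollary 2, the condition on $Nb$ gives $\epsilon_0=m^{-1/(2+D)}$. The condition on $m$ then gives $1\le\lambda\le\epsilon^{-2}$ on $[\epsilon_c,\epsilon_0]$. On that interval $\Phi(\epsilon)=nb\epsilon^{2+2D}$.

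Put $U=n2^b$ in the first case and $U=nb$ in the second. Consider the recursion $U\tilde\epsilon_r^{\,2+2D}=\tilde\epsilon_{r-1}^{\,\beta}$ with $\tilde\epsilon_0=\epsilon_0$. The sequences $\epsilon_r$ and $\tilde\epsilon_r$ are nonincreasing, and they agree until both are at most $\epsilon_c$. Since $\tilde\epsilon_R=U^{-\kappa_R}\epsilon_0^{\gamma^R}$, both formulas follow. ∎
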